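\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{assumption*}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Dt}{\Delta t}
\newcommand{\DB}{\Delta B}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\net}{\mathcal M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Cost of linear responses of densities]{The cost of computing linear responses of densities under scalar multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The divergence-kernel formula writes the parameter-derivative of a log-density as an expectation conditioned on the terminal state. We determine the cost of this conditioning for SDEs in $\R^M$ on a unit time interval with a Gaussian initial state. The drift is known and linear, and its matrix has $r$ bounded time derivatives. The scalar diffusion coefficient is bounded above and below, has a bounded parameter-derivative, and is accessed by point evaluations. For the Euler scheme with between $M$ and $M^{\log M}$ steps, $\exp(M^{1/(2r+4)+o(1)})$ evaluations are necessary and sufficient, in the worst case, to compute the linear response at a typical point with mean error one.

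The lower bound holds for every algorithm, on a smooth system whose coefficients approach those of a Brownian motion with constant drift. In this example, in discrete or continuous time, one data point nearly determines the parameter, yet polynomially many data points and evaluations do not reveal its sign. The upper bound is an importance sampler whose paths end exactly at the data point.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results}

Let $h^\gamma$ be the terminal density of an SDE with parameter $\gamma$, and let $\delta:=\partial/\partial\gamma$. Ni's divergence-kernel formula \cite{Ni} expresses the linear response $\delta\log h(y)$ as the mean of a pathwise quantity over the paths that end at $y$. The DK-SDE generative model of the same paper needs this mean at each data point, and approximates it by the nearest simulated endpoints. The paper regards that step as a replaceable numerical device. We ask how cheap any replacement can be.

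We answer this for linear drifts and scalar multiplicative noise:
\begin{equation}\label{e:sde}
dx_t=(A_tx_t+v_t)\,dt+\sigma_t^\gamma(x_t)\,dB_t,\qquad x_0\sim\cN(0,I_M),\quad t\in[0,1],\quad\gamma\in[-1,1].
\end{equation}
As in the rigorous and numerical parts of \cite{Ni}, the main object is the Euler chain
\begin{equation}\label{e:euler}
x_{n+1}=x_n+(A_nx_n+v_n)\Dt+\sigma_n^\gamma(x_n)\DB_n,\qquad \Dt=1/N.
\end{equation}
From now on $h^\gamma$ is the density of $x_N$. We call the system \emph{$r$-admissible} if $\|\partial_t^iA_t\|\le1$ for $0\le i\le r$, $\frac12\le\sigma\le2$, and $|\delta\sigma|\le1$. An algorithm knows $A$ and $v$. It learns about $\sigma$ by \emph{queries}, which are evaluations at points of its choice. Fix an integer $r\ge0$ and set
\[
\theta:=\frac1{2r+4}.
\]

\begin{theorem}[cost of the linear response]\label{t:main}
Let $Q_r(M,N)$ be the least number of queries with which some algorithm, given $y\sim h^0$, returns $\hat\ell$ satisfying $\E|\hat\ell-\delta\log h^\gamma(y)|_{\gamma=0}|\le1$ for every $r$-admissible chain \eqref{e:euler}. As $M\to\infty$, uniformly for $M\le N\le M^{\log M}$,
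\[
Q_r(M,N)=\exp\big(M^{\theta+o(1)}\big).
\]
\end{theorem}

For a drift matrix that is only assumed bounded and continuous, the cost is thus $\exp(M^{1/4+o(1)})$. Theorem~\ref{t:main} follows from an example and an algorithm.

\begin{theorem}[hard example]\label{t:lower}
Let $M$ be large, $N\ge M$, and $\eps:=e^{-\sqrt{\log M}}$. There is an $r$-admissible chain with deterministic $A$ and $v$ and a randomly chosen, smooth, time-independent $\sigma^\gamma(x)$ with the following properties. The vector $v$ is constant, $|v|\le\sqrt M$, and $\|\partial_t^iA_t\|\le C\eps$ for $i\le r$. The function $\sigma-1$ and each of its derivatives in $(\gamma,x)$ tend to zero uniformly, in operator norm, as $M\to\infty$. Moreover, with probabilities that include the choice of $\sigma$:
\begin{enumerate}
\item There is an estimator $\hat\gamma$, depending on all of $\sigma$ and on one point $y\sim h^\gamma$, such that $\Prob(|\hat\gamma-\gamma|>\eps)\le1/M$ for every $\gamma$.
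\item Suppose an algorithm receives at most $M^{\log M}$ independent points from $h^\gamma$ and makes at most $\exp(\eps^4M^\theta)$ queries. Then the laws of its output under $\gamma$ and under $-\gamma$ are within $1/M$ in total variation.
\item Let $N\le M^{\log M}$, $\gamma=0$, and $y\sim h$. Then $\E|\delta\log h(y)|\ge1/\eps$. However, every $f\in[-1,1]$ computed from $y$ with at most $\exp(\eps^4M^\theta)$ queries satisfies $|\E[f\,\delta\log h(y)]|\le1/M$.
\end{enumerate}
There is also an SDE \eqref{e:sde} with the same coefficient bounds for which (1) and (2) hold.
\end{theorem}

\begin{theorem}[matching algorithm]\label{t:upper}
Let $M$ be large, $N\ge2$, and $0<\eta\le1$. There is an algorithm using at most $\exp(CM^\theta\log^2(MN/\eta))$ queries and arithmetic operations whose outputs $\hat h,\hat\ell$ satisfy
\[
\E\,|\hat h/h(y)-1|\le\eta,\qquad \E\,|\hat\ell-\delta\log h(y)|\le\eta,\qquad y\sim h,
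\]
for every $r$-admissible chain. If $A$ is constant, the cost drops to $\exp(C\log^3(MN/\eta))$.
\end{theorem}

These results bear on the divergence-kernel method in four ways.
\begin{enumerate}
\item The obstruction is the conditioning. In the continuous-time example, the pathwise expression of \cite{Ni} has second moment $O(M^2)$; see Appendix~\ref{s:dk}.
\item The difficult regimes identified in \cite{Ni} are small noise and strong contraction. The example has neither, and it has one parameter and a unit time span.
\item By Theorem~\ref{t:lower}(2), no change of the averaging scheme, the loss, or the optimizer makes DK-SDE polynomial on all smooth systems with scalar noise.
\item For linear drifts, the conditioning can nevertheless be done at a cost far below $e^{cM}$, with no smoothness of $\sigma$ in $x$.
\end{enumerate}

The exponent arises as follows. A scalar $\sigma$ acts on all $M$ coordinates at once, so it moves normalized quadratic statistics with a gain of order $\sqrt M$. In a time window of length $1/k$, the drift can create an anisotropy of size $k^{-r-1}$. Through it, $\sigma$ shifts one chosen quadratic statistic by about $\sqrt Mk^{-r-2}$. Hence about $M^\theta$ bits can be written into the terminal state. The example writes the hash of a hidden seed there. The algorithm shows that guessing about $M^\theta$ bits is always enough.

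\subsection{Literature review}

\subsubsection{Linear responses and conditioned paths}

The likelihood ratio method \cite{Glynn} differentiates the transition kernel. For a parameter in the diffusion, its variance diverges as $\Dt\to0$. The divergence-kernel formulas for scores \cite{NiScore} and linear responses \cite{Ni} avoid this, and \cite{NiGen} develops generative models from them. All of these formulas leave a conditional expectation to be computed.

Paths with a prescribed endpoint are usually drawn from guided proposals \cite{DG,DH,SMZ}. Our proposal is of this kind. Its additional ingredient is a random guess of the remaining quadratic variation, renewed at dyadic times. Blanchet, Jin and Liu \cite{BJL} sample bridges of general uniformly elliptic diffusions exactly. They fix the dimension and use a spatial grid whose size is exponential in it. Their lower bounds concern the time span and the number of observation times.

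\subsubsection{Lower bounds}

The closest work is by Gupta, Jalal, Parulekar, Price and Xun \cite{GJPPX}. Assuming one-way functions, they show that posterior sampling can be intractable when unconditional sampling is easy. Their distribution stores a seed together with its hash, and we borrow that idea. We use a random function, whose one-wayness in a query model is classical \cite{IR}. In \cite{GJPPX} the distribution is designed freely. Here it must be produced from a Gaussian by one almost constant scalar function, and this constraint determines the exponent. Query lower bounds are also known for sampling from a given potential \cite{HZ} or from given scores \cite{XP}. In our problem unconditional sampling takes only $N$ queries. We know of no earlier superpolynomial lower bound, or subexponential upper bound, for the class \eqref{e:euler}.

Several other tools have known origins. Clocked attracting dynamics are a standard way to compute with differential equations \cite{Branicky}. Our covering lemma combines Maurey's sampling argument \cite{Pisier} with piecewise polynomial approximation, as in \cite{SX}. The comparison of a martingale with a Gaussian is in the spirit of \cite{Hajek}, and the truncation of importance weights follows \cite{CD}.

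\subsection{Structure of paper}

Section~\ref{s:not} fixes the query model. Section~\ref{s:lower} builds the example and proves the lower bound. Section~\ref{s:upper} gives the algorithm and proves the upper bound. Section~\ref{s:disc} discusses the consequences for DK-SDE and the limits of the results. Appendix~\ref{s:dk} bounds the divergence-kernel expression.

\section{Notations and assumptions}\label{s:not}

We write $t_n=n\Dt$, $A_n=A_{t_n}$, and so on. The increments $\DB_n\sim\cN(0,\Dt\,I)$ are independent, and $\cF_n$ contains the coefficients and the path up to step $n$. An omitted $\gamma$ equals $0$. The norm $\|\cdot\|$ is the operator norm of a matrix or multilinear map, and $\preceq$ is the order on symmetric matrices. The density of $\cN(0,\Sigma)$ is $\phi(\cdot\,;\Sigma)$. The constants $C,c>0$ and the meaning of ``$M$ large'' depend only on $r$.

\begin{assumption*}
The matrix $A_t$ is $C^r$ in $t$. The function $\sigma$ is Borel, and $C^1$ in $\gamma$. Algorithms may be randomized and adaptive, and they use exact real arithmetic. A query at $(\gamma,t,x)$ returns $\sigma$ and $\delta\sigma$ there. In the lower bounds it may also return all other derivatives, and computation between queries is free.
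\end{assumption*}

Differentiating the Gaussian transition densities gives the kernel formula \cite[Appendix A]{Ni},
\begin{equation}\label{e:kernel}
\delta\log h(y)=\E[\cK\mid x_N=y],\qquad
\cK:=\sum_{n<N}\frac{\delta\sigma_n}{\sigma_n}\Big(\frac{|\DB_n|^2}{\Dt}-M\Big),\qquad \E\cK^2\le8MN.
\end{equation}
The bounds on $\sigma$ and $\delta\sigma$ justify the differentiation, and the summands are martingale differences. In the same way $\delta\E\Phi=\E[\Phi\cK]$ for every path functional $\Phi$ of polynomial growth. This remains true when $\sigma_n$ depends on the whole past.

\section{Derivation of the lower bound}\label{s:lower}

\subsection{Construction of the example}

Let $K$ be the power of two in $(\frac12\eps^3M^\theta,\eps^3M^\theta]$, and set
\begin{gather*}
k=K/4,\qquad m=\lfloor(M-1)/K\rfloor,\qquad d=Km,\qquad L=e^{(\log M)^{1/3}},\qquad\rho=1/L,\\
w=\eps/K,\qquad a=\eps w^{r+1},\qquad\lambda=\eps a\sqrt d,\qquad\zeta=L/\sqrt\lambda.
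\end{gather*}
Every fixed power of $\log M$ is $o(L)$, every fixed power of $L$ is $o(1/\eps)$, and $1/\eps=M^{o(1)}$. Since $(r+2)\theta=1/2$ and $\theta\le1/4$,
\begin{equation}\label{e:scales}
\lambda w\ge\tfrac12\eps^{-2},\qquad w=M^{-\theta+o(1)},\qquad\lambda=M^{\theta+o(1)},\qquad a\le M^{-1/4+o(1)},\qquad K/\sqrt m\to0.
\end{equation}
We call a quantity \emph{negligible} if it is at most $e^{-cL}$. It stays negligible after taking a fixed root or multiplying by $M^{C\log M}$.

\subsubsection*{The drift}
Split $x$ into blocks $x^{(0)},\dots,x^{(K-1)}\in\R^m$, one \emph{clock} coordinate $x^*$, and fewer than $K$ spare coordinates. Let $(H_{jl})_{0\le j,l<K}$ be a Hadamard matrix whose row $0$ consists of ones. Let $D_j$ be the diagonal matrix equal to $H_{jl}$ on block $l$ and to $0$ outside the blocks. Then $\tr D_j=0$ for $j\ge1$, $\tr D_iD_j=d\,1_{i=j}$, and
\begin{equation}\label{e:parseval}
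\sum_j(x^TD_ju)^2=K\sum_l(x^{(l)}\cdot u^{(l)})^2.
\end{equation}

Fix smooth functions $\beta,g:\R\to[0,1]$. The function $\beta$ is supported in $[0.05,0.95]$ and equals $1$ on $[0.1,0.9]$. The function $g$ is supported in $[0.2,0.8]$ and equals $1$ on $[0.3,0.7]$. For $1\le j<K$, \emph{window} $j$ is the interval $[jw,(j+1)w)$, and we put $\beta_j(t)=\beta(t/w-j)$ and $g_j(t)=g(t/w-j)$. Define
\[
\Gamma(t)=I+a\sum_{j\ge1}\beta_j(t)D_j,\qquad
A_t=\frac{\Gamma(t)^{-1/2}\Gamma(t-\Dt)^{1/2}-I}{\Dt},\qquad v=\sqrt d\,e_*,
\]
where $e_*$ is the unit vector of the clock. The derivatives of $\Gamma^{\pm1/2}$ of orders $1,\dots,r+1$ are $O(aw^{-r-1})=O(\eps)$. Since $A_t=-\Gamma(t)^{-1/2}\int_0^1(\Gamma^{1/2})'(t-u\Dt)\,du$, we get $\|\partial_t^iA_t\|\le C\eps$ for $i\le r$.

The variable $z_n:=\Gamma(t_{n-1})^{1/2}x_n-t_nv$ satisfies
\[
z_0=x_0,\qquad z_{n+1}=z_n+\sigma_n\Gamma(t_n)^{1/2}\DB_n,\qquad x_n^*=\sqrt d\,t_n+z_n^*.
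\]
For $1\le j<K$ define the \emph{register}
\[
q_n^j:=\frac{z_n^TD_jz_n}{\sqrt d}-az_n^*-a\sqrt d\sum_{i<n}\beta_j(t_i)\Dt.
\]
Registers $1,\dots,k$ will hold a seed, registers $k+1,\dots,K-2$ its tag, and register $K-1$ the parameter.

For $t_n\in(j+[0.15,0.85])w$ we have $\Gamma(t_{n-1})=I+aD_j$. On this range the sum defining $q^j_n$ equals $t_n$ plus a constant, and the sums for earlier registers are constant. Hence there are constants $c_{ij}$, $i\le j$, such that the polynomials
\[
R_{ij}(x):=d^{-1/2}x^TD_i(I+aD_j)x-a\,1_{i=j}\,x^*-c_{ij}
\]
satisfy, on this range,
\begin{equation}\label{e:read}
R_{jj}(x_n)=q_n^j,\qquad R_{ij}(x_n)=q_n^i+az_n^*\quad(i<j).
\end{equation}

\subsubsection*{The diffusion}
A \emph{table} assigns to each $s\in\{\pm1\}^k$ a tag $\tau(s)=(\tau_j(s))_{k<j\le K-2}$ and a bit $b(s)$. All these entries are independent uniform signs. Fix a smooth, odd, $1$-Lipschitz function $\psi$ that is positive on $(0,1)$, negative on $(1,\infty)$, constant on $[3,\infty)$, and equal to the identity on $[0,\frac14]$. Set
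\[
\psi_j(q;s)=\begin{cases}
\rho\,\psi(q/\rho),&1\le j\le k,\\
-\tanh(q-L^2\tau_j(s)),&k<j\le K-2,\\
\gamma\,b(s),&j=K-1.
\end{cases}
\]
Fix smooth cutoffs $\chi,\chi_0:\R\to[0,1]$. We require $\chi=1$ on $(-\infty,4]$ and $\chi=0$ on $[5,\infty)$, and $\chi_0=1$ on $[-\frac14,\frac14]$ and $\chi_0=0$ outside $[-\frac12,\frac12]$. For $j>k$ put
\[
s_j(x)=(\sign R_{ij}(x))_{i\le k},\qquad
\Omega_j(x)=\chi\Big(10\sum_{i\le k}\chi_0(R_{ij}(x)/\rho)^2\Big).
\]
For $j\le k$ put $\Omega_j=1$; the argument $s$ is then unused. With $X(x)=\prod_l\chi(|x^{(l)}|^2/m)$, define
\begin{equation}\label{e:sigma}
\sigma^\gamma(x)^2=1+\eps X(x)\sum_{j=1}^{K-1}g_j(x^*/\sqrt d)\,\Omega_j(x)\,\psi_j\big(R_{jj}(x);s_j(x)\big).
\end{equation}

\begin{lemma}[smoothness]\label{l:smooth}
The function $\sigma$ is smooth, and $\|\nabla^p\partial_\gamma^{p'}(\sigma-1)\|\le C_{p,p'}\,\eps L^p$ for all $p,p'\ge0$. Any query can be answered by looking up the table at one seed $s$, which depends only on the query point.
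\end{lemma}

\begin{proof}
The gates $g_j$ have disjoint supports, so near any point only one term of \eqref{e:sigma} is present. The factor $\Omega_j$ vanishes when some $|R_{ij}|\le\rho/4$, and $s_j$ is locally constant wherever no $R_{ij}$ is zero. This proves smoothness and the last claim.

The $p$-th derivatives of $X$ and of the gates are $O((K/\sqrt m)^p)$ and $O((w\sqrt d)^{-p})$, so they are bounded. On the support of $X$ we have $|x^{(l)}|^2\le5m$. There, by \eqref{e:parseval}, the first and second derivatives of $R_{jj}$ and of the vector map $(R_{ij})_{i\le k}$ are bounded by $C$. Their higher derivatives vanish.

Finally, consider $G(u)=\sum_{i\le k}\chi_0(u_i)^2$. We have $|\nabla G|^2\le CG$, and the higher derivatives of $G$ are diagonal tensors with bounded entries. Since $\chi(10G)$ is supported in $\{G\le\frac12\}$, all its derivatives are bounded independently of $k$. The chain rule finishes the proof, with at most one factor $1/\rho=L$ for each derivative in $x$.
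\end{proof}

\subsection{Dynamics of the registers}

Let $n_1$ and $n_2$ be the first steps with $t_n\ge(k+1)w$ and $t_n\ge Kw=\eps$. We analyze an \emph{ideal chain}, which has the same drift, initial state and increments $\DB_n$ as the actual chain. Its diffusion coefficient is given by
\[
\sigma_n^2=1+\eps\,g_j(x_n^*/\sqrt d)\,\psi_j(q_n^j;S)\quad\text{for $t_n$ in window $j$},\qquad S:=(\sign q^i_{n_1})_{i\le k},
\]
and $\sigma_n=1$ outside the windows. The \emph{seed} $S$ is used only from step $n_1$ on. The path up to $n_1$ involves neither the table nor $\gamma$. The rest of the path involves them only through $\tau(S)$ and $\gamma b(S)$.

Since $\tr(D_j\Gamma(t))=ad\,\beta_j(t)$, the registers of the ideal chain obey
\begin{equation}\label{e:reg}
q_{n+1}^j=q_n^j+\lambda g_n^j\,\psi_j(q_n^j;S)\Dt+\xi_n^j,\qquad g_n^j:=\beta_j(t_n)g_j(x_n^*/\sqrt d)\in[0,1].
\end{equation}
Here, writing $\Gamma=\Gamma(t_n)$, the martingale differences are
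\[
\xi_n^j=\frac{2\sigma_nz_n^TD_j\Gamma^{1/2}\DB_n+\sigma_n^2\big(\DB_n^TD_j\Gamma\DB_n-\tr(D_j\Gamma)\Dt\big)}{\sqrt d}-a\sigma_n\DB_n^*.
\]
Put $u_l=(|x_0^{(l)}|^2-m)/\sqrt m$.

\begin{lemma}[good event]\label{l:good}
For every table and every $\gamma$, the following hold for the ideal chain on an event $\cG$ whose complement has negligible probability.
\begin{enumerate}
\item[(a)] All $|u_l|$ and $|q_0^j|$ are at most $L$. For all $n\le N$ we have $m/2\le|z_n^{(l)}|^2\le3m$, and the clock and spare coordinates of $z_n$ lie in $[-L,L]$.
\item[(b)] $|\sum_{n\le i<n'}\xi_i^j|\le L\sqrt{t_{n'}-t_n+1/M}$ for all $j$ and all $n<n'\le N$.
\item[(c)] For each $j\le k$ there is $t_n\in(j+[0.4,0.5])w$ with $|q_n^j|\ge10\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stop the chain when some $|z_n^{(l)}|^2$ leaves $[m/2,3m]$. Let $\xi_n$ be one of $\xi_n^j$, the increment of a clock or spare coordinate, or the centered increment of $|z_n^{(l)}|^2/\sqrt m$. Before stopping, given $\cF_n$, it has the form $\ell\cdot G+G^TBG-\tr B$. Here $G$ is a standard Gaussian vector, $|\ell|^2\le C\Dt$, and $\|B\|_{\rm HS}\le C\Dt$. As $N\ge M$, the Gaussian integral gives
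\[
\E[e^{u\xi_n}\mid\cF_n]\le e^{Cu^2\Dt}\qquad\text{for }|u|\le\sqrt M.
\]
On a time interval of length $T\ge1/M$, apply the maximal inequality for supermartingales with $u=\pm T^{-1/2}$. The partial sums exceed $L\sqrt T/4$ in absolute value with probability at most $Ce^{-L/4}$. The same Gaussian bound handles the initial values.

A union bound over intervals with endpoints in $M^{-1}\mathbb Z$ gives (b) and the bounds by $L$ in (a), up to the stopping time. It also gives $|z_n^{(l)}|^2/m=1+t_n+o(1)$ up to and including that time. So on this event the chain is never stopped.

For (c), say that register $j\le k$ is \emph{trapped} while $|q_n^j|<10\zeta$ and the chain is not stopped. Its drift then has the sign of $q_n^j$, and
\[
\E[(\xi_n^j)^2\mid\cF_n]\ge2\sigma_n^2(1-a)\Dt\ge\Dt.
\]
Hence $(q_n^j)^2-t_n$ is a submartingale while the register is trapped. At the exit, $|q^j|\le20\zeta+\max_n|\xi_n^j|$. Conditionally on any starting step,
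\[
\E\max_n|\xi_n^j|^2\le\Big(\sum_n\E|\xi_n^j|^4\Big)^{1/2}\le CN^{-1/2}\le\zeta^2,
\]
where $n$ ranges over the later steps before stopping. By optional stopping, the expected remaining trapped time is at most $C\zeta^2$ from any step. Iterating Markov's inequality, the register stays trapped throughout $(j+[0.4,0.5])w$ with probability at most $2^{-cw/\zeta^2}$. This is negligible, because $w/\zeta^2=\lambda w/L^2\ge L$.
\end{proof}

\begin{lemma}[writing the seed and the tag]\label{l:write}
On $\cG$, for $t_n\ge(j+0.6)w$ and $n\le n_2$,
\begin{equation}\label{e:stored}
|q_n^j-\rho S_j|\le\rho/4\quad(j\le k),\qquad|q_n^j-L^2\tau_j(S)|\le\rho/4\quad(k<j\le K-2).
\end{equation}
Also $S_jq_0^j\ge-\rho$ for $j\le k$. On $\cG$ the actual chain equals the ideal chain, and the two have the same $\sigma_n$ and $\delta\sigma_n$.
\end{lemma}

\begin{proof}
Fix $j\le K-2$ and drop it from $q$ and $\xi$. By Lemma~\ref{l:good}(b), a single step changes $q$ by $o(\rho)$. Any sum of consecutive noise terms before $n_2$ is at most $L\sqrt{2\eps}=o(\rho)$. This gives a \emph{barrier property}: before $n_2$, the register cannot cross an interval of length $\rho/20$ downward if $\psi_j\ge0$ on it, or upward if $\psi_j\le0$ on it. In particular $|q_n|\le2L^2$. Also, a seed register with $|q_0|>\rho$ keeps its sign, which proves $S_jq_0^j\ge-\rho$.

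Since $|x_n^*/\sqrt d-t_n|\le L/\sqrt d=o(w)$, we have $g_n^j=1$ for $t_n\in(j+[0.4,0.6])w$. Start at a step $n_0$ with $t_{n_0}\in(j+[0.4,0.5])w$, chosen by Lemma~\ref{l:good}(c) when $j\le k$. Define
\[
e_{n_0}=0,\qquad e_{n+1}=(1-\lambda\Dt)e_n+\xi_n.
\]
Then $e_n$ is the average of the sums $\sum_{1\le i\le\min(Y,n-n_0)}\xi_{n-i}$ over a geometric variable $Y$ of mean $1/(\lambda\Dt)$. Lemma~\ref{l:good}(b) and Jensen's inequality give $|e_n|\le L\sqrt{1/\lambda+1/M}\le2\zeta$. As $\psi_j$ is $1$-Lipschitz, $\bar q_n:=q_n-e_n$ satisfies, up to time $(j+0.6)w$,
\[
\big|\bar q_{n+1}-\bar q_n-\lambda\Dt\,\psi_j(\bar q_n;S)\big|\le4\zeta\lambda\Dt.
\]

For a seed register, $|\bar q|$ starts at or above $10\zeta$. It grows by a factor of at least $1+\lambda\Dt/2$ per step until it exceeds $\rho/4$, which takes time $O(\lambda^{-1}\log M)$. Its target is then the zero $\pm\rho$ of $\psi_j$ on the same side. For a tag register the target is $L^2\tau_j(S)$.

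In both cases, $\bar q$ now moves toward the target with speed at least $c\lambda\rho$ whenever its distance from it is at least $\rho/10$; here we use $\zeta=o(\rho)$. Its steps are $o(\rho)$. So within time $O(L^3/\lambda)=o(w)$ it comes within $\rho/10+o(\rho)$ of the target and stays there. At time $(j+0.6)w$, the register $q$ is therefore within $\rho/6$ of the target. The barrier property keeps it within $\rho/4$ until $n_2$. This proves \eqref{e:stored}.

The last claim follows by induction on $n$. On $\cG$ we have $X(x_n)=1$. If no gate is open, both coefficients equal $1$. If gate $j$ is open, then $t_n\in(j+[0.15,0.85])w$, so \eqref{e:read} applies. For $j>k$ it gives $|R_{ij}(x_n)-\rho S_i|\le\rho/4+aL<\rho/2$ for all $i\le k$. Hence $\Omega_j(x_n)=1$ and $s_j(x_n)=S$.
\end{proof}

\subsection{The seed cannot be found}

The tag has amplitude $L^2$ and survives the noise after step $n_2$. The seed has amplitude $1/L$ and is lost in that noise. By Lemma~\ref{l:smooth}, we may count table lookups instead of queries.

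\begin{lemma}[hidden seed]\label{l:hidden}
Fix $\gamma$ and draw the table at random. Run at most $M^{\log M}$ ideal chains with this table and independent noises. An algorithm that sees their endpoints and makes at most $2^{k/2}$ lookups has negligible probability of looking up any of their seeds.
\end{lemma}

\begin{proof}
We first treat one chain and $Q$ lookups, and show that
\begin{equation}\label{e:hit}
\Prob(\cG\text{ holds and $S$ is looked up})\le2^{-k/2+o(k)}\sqrt Q.
\end{equation}

\emph{Step 1: no seed is likely.} Let $\tilde q^j=K^{-1/2}\sum_lH_{jl}u_l=q_0^j+ax_0^*$. By Lemma~\ref{l:write}, $\cG$ is contained in
\[
\mathcal E:=\{|u_l|\le L\text{ for all }l,\ \ S_j\tilde q^j\ge-2\rho\text{ for all }j\le k\}.
\]
The numbers $\pi_s:=\Prob(\mathcal E,\,S=s)$ do not depend on the table. The $u_l$ are independent. By Stirling's formula, their density on $[-L,L]$ is that of $\cN(0,2)$ times $e^{O(L^3/\sqrt m)}$. Since $K^{-1/2}H$ is orthogonal,
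\[
\pi_s\le(1+o(1))^K(\tfrac12+\rho)^k=2^{-k+o(k)}.
\]

\emph{Step 2: the endpoint reveals little beyond the tag.} Let $\mathcal O$ be the group of orthogonal maps that act separately on each block and on the spare coordinates. It preserves the registers and the law of the ideal chain. Let $\mu_z$ be the law of $Oz+v+\cN(0,(1-t_{n_2})I)$, with $O$ uniform in $\mathcal O$. Given the table, $S$, $1_{\mathcal E}$ and the orbit of $z_{n_2}$, the endpoint has law $\mu_{z_{n_2}}$.

For a tag $\tau$, let $Z(\tau)$ be the set of values of $z_{n_2}$ that obey the bounds of Lemma~\ref{l:good}(a), have seed registers in $[-\frac54\rho,\frac54\rho]$, and have tag registers within $\rho/4$ of $L^2\tau_j$. This set is $\mathcal O$-invariant, and $z_{n_2}\in Z(\tau(S))$ on $\cG$. Divide it into cells according to the integer parts of four numbers: $z^TD_0z/\sqrt d$, $z^TD_{K-1}z/\sqrt d$, $z^*$, and the norm of the spare coordinates. There are at most $M^3$ cells. Let $Z_0(\tau)$ contain one point of each.

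For $z,z'$ in one cell, $|z^TD_jz-z'^TD_jz'|/\sqrt d$ is at most $3\rho$ for $1\le j\le K-2$, and at most $1$ for $j=0,K-1$. By the orthogonality of $H$,
\[
\sum_l\big(|z^{(l)}|-|z'^{(l)}|\big)^2\le\frac1m\sum_l\big(|z^{(l)}|^2-|z'^{(l)}|^2\big)^2\le9K\rho^2+2.
\]
So the squared distance between the two orbits is at most $9K\rho^2+4=o(k)$. Apply Cauchy--Schwarz to the likelihood ratio of two Gaussians with variance $1-t_{n_2}\ge\frac12$, and average over $\mathcal O$. This gives
\[
\mu_z(f)\le e^{o(k)}\mu_{z'}(f)^{1/2}\qquad\text{for all }0\le f\le1.
\]

\emph{Step 3: the tag does not help.} For a fixed table, let $f_s(y)$ be the probability that the algorithm looks up $s$ on input $y$. Then $\sum_sf_s\le Q$. By Step 2 and Jensen's inequality, the left side of \eqref{e:hit} is at most
\[
e^{o(k)}\Big(\sum_s\pi_s\,\E\sum_{z\in Z_0(\tau(s))}\mu_z(f_s)\Big)^{1/2},
\]
where $\E$ averages over the table. The function $f_s$ does not depend on the entry at $s$, because the run does not use that entry before looking it up. So in each term we may replace $\tau(s)$ by one uniform tag independent of the table. The sum is then at most $M^3Q\max_s\pi_s$, and Step 1 gives \eqref{e:hit}.

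Now consider several chains. An algorithm that is given one endpoint can simulate each of the other ideal chains with one lookup. Apply \eqref{e:hit} with $Q=2^{k/2}+M^{\log M}$, add $\Prob(\cG^c)$, and sum over the chains. The result is negligible.
\end{proof}

\subsection{Discrete-time lower bound}

\begin{proof}[Proof of Theorem~\ref{t:lower} for the Euler chain]
The coefficient bounds were proved above. Note that $\exp(\eps^4M^\theta)\le2^{k/2}$. By Lemmas~\ref{l:good} and~\ref{l:write}, replacing all data by endpoints of ideal chains changes probabilities negligibly.

(1) The registers $q_N^j$ are known functions of $y=x_N$. On $\cG$ the tag registers are within $3L$ of $L^2\tau_j(S)$, so their signs give $\tau(S)$. Search the table for a seed with this tag, and let $\hat b$ be its bit, or $1$ if there is none. Another seed shares the tag of $S$ with probability at most $2^k2^{-(3k-2)}$. So $\hat b=b(S)$ except with negligible probability. By \eqref{e:reg}, on $\cG$,
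\begin{equation}\label{e:out}
\Big|q_N^{K-1}-\gamma\,b(S)\lambda\sum_ng_n^{K-1}\Dt\Big|\le3L,\qquad\sum_ng_n^{K-1}\Dt=w\int g+O(L/\sqrt d).
\end{equation}
Thus $\hat\gamma=\hat b\,q_N^{K-1}/(\lambda w\int g)$ has error at most $CL/(\lambda w)+CL/(w\sqrt d)\le\eps$.

(2) Fix the noises of the ideal chains, which fixes their seeds. Flip the bits $b(s)$ at these seeds. This preserves the law of the table. The data for the flipped table and $-\gamma$ equal the data for the original table and $\gamma$. With the same internal randomness, the two runs of the algorithm agree unless one of the seeds is looked up. By Lemma~\ref{l:hidden}, this has negligible probability.

(3) By \eqref{e:kernel}, $\E[f\,\delta\log h(y)]=\E[f\cK]$. Since $\E\cK^2\le8MN$ for both chains, Cauchy--Schwarz lets us pass to the ideal chain with negligible error. At $\gamma=0$, the flip in (2) preserves the path and changes the sign of $\cK$. If $f'$ is the output after the flip, then
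\[
|\E[f\cK]|=\tfrac12|\E[(f-f')\cK]|\le\sqrt{8MN\,\Prob(f\ne f')},
\]
which is negligible.

It remains to bound the response from below. Let $f_0$ be $\hat b\,q_N^{K-1}/(3L)$ clipped to $[-1,1]$. This is a function of $y$ and the table, so $\E|\delta\log h(y)|\ge\E[f_0\cK]$. By \eqref{e:out}, there is no clipping on $\cG$. H\"older's inequality and the crude bound $\|q_N^{K-1}\|_{L^4}\le CM$ give, with the ideal chain on the right,
\[
3L\,\E[f_0\cK]=\E[b(S)q_N^{K-1}\cK]+o(1)=\delta\,\E[b(S)q_N^{K-1}]+o(1).
\]
By \eqref{e:reg}, for every $\gamma$,
\[
\E[b(S)q_N^{K-1}]=\E[b(S)q_{n_1}^{K-1}]+\gamma\lambda\sum_n\E[g_n^{K-1}]\Dt.
\]
The first term is independent of $\gamma$. The last sum is continuous in $\gamma$ and at least $w/10$. Hence $\E|\delta\log h(y)|\ge\lambda w/(30L)-o(1)\ge1/\eps$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:main}]
Write $\ell=\delta\log h(y)$, and let $\hat\ell$ use at most $\exp(\eps^4M^\theta)$ queries. Theorem~\ref{t:lower}(3) with $f=\sign\hat\ell$ gives $\E|\hat\ell-\ell|\ge\E|\hat\ell|-1/M$. Also $\E|\hat\ell-\ell|\ge1/\eps-\E|\hat\ell|$. So the error averaged over tables is at least $1/(3\eps)$, and it exceeds $1$ for some table.
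\end{proof}

\subsection{Continuous-time limit}

\begin{proof}[Proof of Theorem~\ref{t:lower} for the SDE]
The estimates in (1) and (2) are uniform in $N\ge M$. Fix $M$ and let $N\to\infty$ through even values. Then $A$ converges uniformly to $-\Gamma^{-1/2}(\Gamma^{1/2})'$, and the constants $c_{ij}$ converge. So $\sigma$ converges uniformly, with common derivative bounds. These limits define the SDE. For each table and each $\gamma$, the Euler state at time $\frac12$ converges in law to that of the SDE.

After time $\frac12$ we have $A=0$, and $\sigma=1$ unless the clock falls below $\eps\sqrt d$. The clock noise is a martingale with bounded variance rate, so this has probability at most $e^{-cM}$ in either model. Each terminal law is therefore within $e^{-cM}$ of the law at time $\frac12$ convolved with $\cN(v/2,I/2)$. Gaussian convolution turns weak convergence into convergence in total variation. So for large $N$ the two terminal laws are within $3e^{-cM}$.

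A query to the limiting $\sigma$ is still one lookup, so (2) carries over. For (1), use the limits of the deterministic sums in the definition of $q_N^j$. This changes the registers by an amount that vanishes as $N\to\infty$, so the same error bound holds.
\end{proof}

\section{Derivation of the upper bound}\label{s:upper}

This section does not use the notation of Section~\ref{s:lower}. After a linear change of variables the chain is a martingale. If its total quadratic variation were known in advance, the Gaussian bridge formula would condition it exactly. We show that a rough guess suffices, and that there are few guesses to try.

\subsection{Preparations}

Let $P_N=I$ and $P_n=P_{n+1}(I+A_n\Dt)$, and set $z_n=P_nx_n+\sum_{n\le i<N}P_{i+1}v_i\Dt$. Then $z_N=x_N$ and, given $\cF_n$,
\[
z_{n+1}-z_n\sim\cN(0,V_n),\qquad V_n:=\sigma_n^2\,\Gamma_n\Dt,\qquad\Gamma_n:=P_{n+1}P_{n+1}^T.
\]
Since $\|P_n\|\le e$ and $\|P_n^{-1}\|\le4$, we have $\frac1{16}I\preceq\Gamma_n\preceq8I$. We regard the initial state as step $-1$, with $z_{-1}:=\E z_0$ and $V_{-1}:=P_0P_0^T$.

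\begin{lemma}[net of covariances]\label{l:net}
There are $\kappa=o(1)$ and an explicit finite set $\net$ of symmetric matrices such that
\[
\log|\net|+M\kappa^2\le CM^\theta\log(MN)
\]
and the following holds. For every $U=\sum_{n<N}w_n\Gamma_n$ with $w_n\ge0$ and $\sum_nw_n\le4$, some $\Sigma\in\net$ satisfies $2\kappa I\preceq U-\Sigma\preceq3\kappa I$. If $A$ is constant, the right side above can be replaced by $C\log^2M$.
\end{lemma}

\begin{proof}
It suffices to approximate each $U$ within $\kappa/2$ in norm and then subtract $\frac52\kappa I$. Let $\partial$ be the forward difference in $n$ divided by $\Dt$. From $\partial P_n=-P_{n+1}A_n$ and the product rule, $\|\partial^i\Gamma_n\|\le C$ for $i\le r+1$.

Let $k=\lceil M^\theta\rceil$ and group the steps by the value of $\lfloor kt_n\rfloor$. On the group that starts at $n_*$, Newton's formula gives
\[
\Gamma_n=\sum_{i\le\min(r,n-n_*)}\binom{n-n_*}{i}\Dt^i\,\partial^i\Gamma_{n_*}+E_n,\qquad\|E_n\|\le Ck^{-r-1}.
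\]
Hence $U=\sum_lc_lG_l+c_0\sum_np_nE_n$. Here the $G_l$ are at most $(r+1)k$ fixed matrices of norm at most $C$, all coefficients $c_l$ lie in $[0,4]$, and $p$ is a probability vector.

The matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} states that $k$ independent centered symmetric $M\times M$ matrices of norm at most $b$ satisfy $\Prob(\|\sum_iX_i\|\ge t)\le2Me^{-t^2/(8kb^2)}$. Sampling from $p$ therefore shows that there are indices $i_1,\dots,i_k$ with
\[
\Big\|\sum_np_nE_n-\frac1k\sum_{l\le k}E_{i_l}\Big\|\le Ck^{-r-3/2}\sqrt{\log M}=:\kappa/4.
\]
Rounding the coefficients to multiples of $M^{-2}$ adds an error $O(kM^{-2})\le\kappa/4$. The resulting list has at most $N^k(5M^2)^{(r+1)k+1}$ members, and $M\kappa^2\le CMk^{-2r-3}\log M\le Ck\log M$.

If $A$ is constant, then $\Gamma_n=(I+A\Dt)\Gamma_{n+1}(I+A\Dt)^T$, so $\|\partial^i\Gamma_n\|\le8\cdot3^i$ for all $i$. Use a single group and degree $\lceil\log M\rceil$. The $i$-th Newton term is at most $8\cdot3^i/i!$, and the remainder is at most $1/M$. Rounding the coefficients gives the claim with $\kappa=M^{-1/2}$.
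\end{proof}

\subsection{Algorithm description}

Let $J=\lceil\log_2N\rceil$. For $0\le j\le J$ put
\[
n_j=N-\lceil2^{-j}N\rceil,\qquad T_j=1-t_{n_j},\qquad U_j=\sum_{n_j\le n<N}V_n.
\]
Then $n_0=0$, $n_J=N-1$, $\frac32T_j\le T_{j-1}\le2T_j$, and $U_j\succeq\frac1{64}T_jI$.

A \emph{guess} is a list $(\Sigma_0,\dots,\Sigma_{J-1})$ with $\Sigma_j\in T_j\net$. Fix an order on $\net$. The \emph{correct guess} for a path takes each $\Sigma_j$ to be the first element with
\[
2\kappa T_jI\preceq U_j-\Sigma_j\preceq3\kappa T_jI.
\]
Such an element exists by Lemma~\ref{l:net}. For any guess, define the remaining covariance budget by
\[
R_{-1}=V_{-1}+\Sigma_0,\qquad R_n=\Sigma_j-\sum_{n_j\le i<n}V_i\quad(n_j\le n<n_{j+1}).
\]
Also put $\Sigma_J=V_{N-1}$, and let $\Sigma_j'=\Sigma_{j-1}-\sum_{n_{j-1}\le i<n_j}V_i$ be the budget left at the end of a stage. For the correct guess, $U_j-\Sigma_j'=U_{j-1}-\Sigma_{j-1}$ lies between $3\kappa T_jI$ and $6\kappa T_jI$. Therefore
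\begin{equation}\label{e:order}
\tfrac1{128}T_jI\preceq\Sigma_j'\preceq\Sigma_j\preceq U_j\preceq\Sigma_j'+6\kappa T_jI,\qquad1\le j\le J.
\end{equation}

Given $y$, one run of the sampler makes at most $N$ queries and proceeds as follows.
\begin{enumerate}
\item Draw a guess uniformly.
\item For $n=-1,\dots,N-2$, compute $V_n$. If $R_n-V_n$ is not positive definite, stop with weight $W=0$. Otherwise draw
\[
z_{n+1}\sim\cN\big(z_n+V_nR_n^{-1}(y-z_n),\ V_n-V_nR_n^{-1}V_n\big).
\]
\item Set $z_N=y$. If the guess is not correct for this path, set $W=0$. Otherwise set $W=|\net|^JF_0F_1\cdots F_J$, where
\[
F_0=\phi(y-z_{-1};R_{-1}),\qquad F_j=\frac{\phi(y-z_{n_j};\Sigma_j)}{\phi(y-z_{n_j};\Sigma_j')}\quad(j\ge1).
\]
\end{enumerate}

\begin{lemma}[unbiasedness]\label{l:unbiased}
For every $y$ and every nonnegative path functional $\Phi$, the mean of $W\Phi$ over one run is $h(y)\,\E[\Phi\mid x_N=y]$.
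\end{lemma}

\begin{proof}
The Gaussian in step (2) has density
\[
\phi(z_{n+1}-z_n;V_n)\,\frac{\phi(y-z_{n+1};R_n-V_n)}{\phi(y-z_n;R_n)}.
\]
The fractions telescope within each stage. So the true path density $\prod_{n=-1}^{N-1}\phi(z_{n+1}-z_n;V_n)$, divided by the proposal density, equals $F_0\cdots F_J$. Each path has exactly one correct guess, which is drawn with probability $|\net|^{-J}$. By \eqref{e:order}, the run does not stop along that path under that guess.
\end{proof}

\subsection{Size of the weights}

\begin{lemma}[Gaussian comparison]\label{l:convex}
Let $u$ be a finite sum of conditionally centered Gaussian increments, whose predictable covariances add up to $U$. For a fixed matrix $\Theta\succeq0$ and a convex $f\ge0$,
\[
\E[f(u)1_{U\preceq\Theta}]\le\E f(\cN(0,\Theta)).
\]
\end{lemma}

\begin{proof}
Stop before the first increment that would make the accumulated covariance violate the bound $\Theta$. This decision is predictable. Let $u'$ and $U'$ be the stopped sums. Add to $u'$ a conditionally independent centered Gaussian with covariance $\Theta-U'$. The result has law $\cN(0,\Theta)$, because $\exp(i\xi\cdot u'+\frac12\xi^TU'\xi)$ is the terminal value of a bounded martingale with mean one. Jensen's inequality gives $\E f(u')\le\E f(\cN(0,\Theta))$, and $u'=u$ on $\{U\preceq\Theta\}$.
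\end{proof}

\begin{lemma}[typical weight]\label{l:weight}
Draw a path from the chain \eqref{e:euler}, let $y$ be its endpoint, and let $W^*$ be its weight under its correct guess. For $0<p<1$, we have $\Prob(W^*>Bh(y))\le p$, where
\[
B:=\big((J+1)|\net|^3e^{CM\kappa^2}/p\big)^{J+1}.
\]
\end{lemma}

\begin{proof}
The factor $F_0$ is at most a sum of $|\net|$ probability densities in $y$, so $\E[F_0/h(y)]\le|\net|$.

Let $j\ge1$. Fix a value of $\Sigma_{j-1}$, and a value of $\Sigma_j$ if $j<J$. There are at most $|\net|^2$ choices. Then $\Sigma_j'$, $\Sigma_j$ and $\Theta:=\Sigma_j'+6\kappa T_jI$ are $\cF_{n_j}$-measurable. By \eqref{e:order}, these values can be correct only if $U_j\preceq\Theta$ and the $\cF_{n_j}$-measurable condition
\[
\tfrac1{128}T_jI\preceq\Sigma_j'\preceq\Sigma_j\preceq\Theta
\]
holds. Under this condition, $f(u)=\phi(u;\Sigma_j)/\phi(u;\Sigma_j')$ is convex. Lemma~\ref{l:convex}, applied conditionally to $u=z_N-z_{n_j}$, gives
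\[
\E[f(u)1_{U_j\preceq\Theta}\mid\cF_{n_j}]\le\int\frac{\phi(u;\Sigma_j)\,\phi(u;\Theta)}{\phi(u;\Sigma_j')}\,du.
\]
Change variables so that $\Sigma_j'=I$. Then $\Sigma_j=I+E$ and $\Theta=I+E'$, with $\|E\|,\|E'\|\le768\kappa$. The first-order terms cancel, and the integral equals
\[
\det\big(\Sigma_j(\Sigma_j^{-1}+\Theta^{-1}-I)\Theta\big)^{-1/2}=\det(I-EE')^{-1/2}\le e^{CM\kappa^2}.
\]
Summing over the choices gives $\E F_j\le|\net|^2e^{CM\kappa^2}$. Now apply Markov's inequality to each of the $J+1$ factors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper} and of the upper bound in Theorem~\ref{t:main}]
Let $\Lambda=\sqrt{8MN}$ and $p=(\eta/(7\Lambda))^4$. Make $\lceil B/p\rceil$ independent runs. Let $\hat h$ and $\hat g$ be the averages of $W$ and $W\cK$. Here $\cK$ is the function \eqref{e:kernel} of the sampled path, with $\DB_n$ recovered from \eqref{e:euler}.

For $\Phi\in\{1,\cK\}$, split $W\Phi/h(y)$ according to whether $W\le Bh(y)$, and use Lemma~\ref{l:unbiased}. The part with small weights has second moment at most $B\,\E[\Phi^2\mid y]$. After averaging over the runs and over $y\sim h$, it contributes at most $\sqrt p\,\|\Phi\|_{L^2}$ to the mean error. By Lemma~\ref{l:weight}, the other part contributes at most $2\E[|\Phi|1_{W^*>Bh(y)}]\le2\sqrt p\,\|\Phi\|_{L^2}$. With $\ell=\delta\log h(y)$, we obtain
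\[
\E|\hat h/h-1|\le3\sqrt p\le\eta,\qquad\E|\hat g/h-\ell|\le3\Lambda\sqrt p.
\]
Let $\hat\ell$ be $\hat g/\hat h$ clipped to $[-D,D]$, where $D=\Lambda p^{-1/4}$ and $0/0=0$. It differs from the clipped value of $\hat g/h$ by at most $D|\hat h/h-1|$. Since $\E\ell^2\le\Lambda^2$,
\[
\E|\hat\ell-\ell|\le D\,\E|\hat h/h-1|+\E|\hat g/h-\ell|+\Lambda^2/D\le7\Lambda p^{1/4}=\eta.
\]
Each run takes $|\net|\,(MN)^{O(1)}$ operations. The cost bounds now follow from Lemma~\ref{l:net}. For $\eta=1$ and $N\le M^{\log M}$, the cost is $\exp(M^{\theta+o(1)})$.
\end{proof}

\section{Discussions}\label{s:disc}

A training run of DK-SDE, with $\gamma$ kept in $[-1,1]$, is an algorithm in our sense. It makes one query for each step of each simulated path. Take the example with true parameter $1$ or $-1$, each with probability one half, and at most $M^{\log M}$ data points. If the run simulates at most $\exp(\eps^4M^\theta)$ steps in total, it finds the correct sign with probability at most $\frac12+\frac1M$. The model is well specified, so this is not an approximation error.

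The exponent is also sharp for this fitting problem, for the Euler chain with $M\le N\le M^{\log M}$. The density estimate in Theorem~\ref{t:upper} works at any $\gamma$, and its guarantee reads $\int\E|\hat h-h^\gamma|\,dy\le\eta$. Comparing the estimates for $\gamma=\pm1$ at one data point therefore comes within $\eta$ of the Bayes error. By Theorem~\ref{t:lower}(1), that error is at most $1/M$ on average over $\sigma$.

The results have the following limits.
\begin{enumerate}
\item The lower bound is a worst-case statement about coefficients accessed by evaluation. It does not exclude fast training of structured models, such as the Lorenz 96 examples in \cite{Ni}.
\item The upper bound is proved for the Euler chain, for linear drifts, and for points drawn from the model itself. We do not prove it for the exact SDE or for arbitrary data. The lower bound holds for any larger class of drifts, but need not be sharp there.
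\item The time dependence of $A$ is essential. For constant $A$ our upper bound is quasi-polynomial, and we do not know whether it can be made polynomial.
\end{enumerate}

\appendix

\section{Size of the divergence-kernel expression}\label{s:dk}

Consider \eqref{e:sde} with $\|A_t\|\le1$, and with the first and second derivatives of $\sigma$ in $(\gamma,x)$ bounded by $1$. The continuous-time example satisfies this for large $M$. With the schedule $\alpha=0$, the pathwise expression in \cite{Ni} is
\[
\mathcal T=\int_0^1\big(\delta\sigma\,\nabla\sigma\cdot\nu+\delta\sigma\,\Delta\sigma+\nabla\sigma\cdot\nabla\delta\sigma\big)dt-\int_0^1(\delta\sigma\,\nu+\nabla\delta\sigma)\cdot dB.
\]
Here $\Delta\sigma$ is the Laplacian, $\nu_0=-x_0$, and
\[
d\nu=\big((\nabla\sigma\nabla\sigma^T-A^T)\nu+\nabla^2\sigma\nabla\sigma+\nabla\sigma\,\Delta\sigma\big)dt-(\nabla\sigma\,\nu^T+\nabla^2\sigma)\,dB.
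\]
Since $|\Delta\sigma|\le M$, the drift of $\nu$ has norm at most $2|\nu|+M+1$. Its diffusion matrix has Hilbert--Schmidt norm at most $|\nu|+\sqrt M$. It\^o's formula and Gronwall's inequality give $\E|\nu_t|^2\le CM^2$, and hence $\E\mathcal T^2\le CM^2$. So for any observable $|\Phi|\le1$, averaging over $O(M^2/\eta^2)$ paths estimates $\E[\Phi(x_1)\mathcal T]$ to mean error $\eta$.

\end{document}
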